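# Multi-Scenario Facets of the Stochastic Single-Node Flow Polytope: A Characterization and a Sharp Bound on the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

Mildebrath, Gonzalez, Hemmati and Schaefer characterized the facets of a full-dimensional stochastic single-node flow (SNF) polytope that involve one scenario. We characterize all of its facets, by means of a formula for the dimension of every face. We then prove that, with $n$ arcs, each facet is already a facet of a subproblem with at most $\binom{n+1}{\lfloor (n+1)/2\rfloor}-n$ scenarios. This number is attained for every $n$, even with unit capacities. The bound extends to full-dimensional two-stage stochastic mixed-integer programs with $n$ first-stage variables, all binary, and bounded supermodular recourse. Without supermodularity, the sharp bound is $2^n-n$.

**Keywords:** stochastic mixed-integer programming, facets, supermodularity, Sperner theory

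## 1. Introduction and Background

In a two-stage stochastic mixed-integer program (SMIP), a decision $x$ is taken first, and a recourse decision $y^\omega$ follows once a scenario $\omega$ from a finite set $\Omega$ is observed. The *extensive form* is

$$\min\Big\{q_0^{\mathrm T}x+\sum_{\omega\in\Omega}\Pr(\omega)(q^\omega)^{\mathrm T}y^\omega \;\Big|\; x\in\mathcal X,\ \ y^\omega\in Y^\omega(x)\ \ \forall\,\omega\in\Omega\Big\},\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ and $Y^\omega(x)\subseteq\mathbb R^p$ are given by linear and integrality constraints. For $W\subseteq\Omega$, let $Z(W)$ be the feasible region of the subproblem that keeps only the scenarios in $W$, and put $Z=Z(\Omega)$. Let $P^W$ be the projection of $\operatorname{conv}(Z)$ onto the variables of this subproblem. Then $P^W\subseteq\operatorname{conv}(Z(W))$. The inclusion can be strict, because the omitted scenarios may exclude some values of $x$.

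We study inequalities

$$\alpha^{\mathrm T}x+\sum_{\omega\in\Omega}(\beta^\omega)^{\mathrm T}y^\omega\ge\tau\tag{M}$$

with a nonzero left-hand side. The *support* of (M) is $\{\omega\mid\beta^\omega\ne0\}$. If $W$ contains the support, we also read (M) as an inequality in the variables of $Z(W)$.

Our main object is the stochastic single-node flow (SNF) polytope $S(\Omega)$ of Mildebrath et al. [8], which extends the deterministic model of [11, 13]. Partition the arcs $N=\{1,\dots,n\}$ into $N^+$ and $N^-$. Then $S(W)=\operatorname{conv}(Z(W))$, where $\mathcal X=\{0,1\}^n$ and

$$Y^\omega(x)=\Big\{y\in\mathbb R^n\;\Big|\;\sum_{i\in N^+}y_i-\sum_{i\in N^-}y_i\ge d^\omega,\ \ 0\le y_i\le u_i^\omega x_i\ \ \forall\, i\in N\Big\}.\tag{2}$$

The main theorem of [8] decides when an inequality supported on one scenario $\omega$ defines a facet of $S(\Omega)$. It requires a spare-capacity condition in the other scenarios, and it requires the inequality to define a facet of $P^{\{\omega\}}$. That paper proposes two further directions: more general SMIPs, and inequalities with several scenarios. Karagoz et al. [7] pursued the first, giving necessary and sufficient conditions for a single-scenario facet of an SMIP to remain a facet of the extensive form.

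Particular multi-scenario facets are known for structured problems, such as stochastic lot sizing [6]. Moreover, if $N^+=\varnothing$, $u\equiv1$ and $d\equiv-1$, then $S(\Omega)$ is the packing form of the simple plant location polytope, with scenarios as clients. That polytope has facets coupling many clients [1, 4], including facets with one client for each set of facilities of a given size [1]. We are not aware of an earlier facet criterion for arbitrary inequalities on $S(\Omega)$, or of a sharp bound on the number of scenarios in a facet.

Our contributions are the following. Each concerns full-dimensional instances.

1. We determine the dimension of the face of $S(\Omega)$ defined by any valid inequality (Theorem 1). This removes the single-scenario hypothesis from the main theorem of [8]. It also expresses the condition on the projection as the rank of an explicit matrix.
2. We show that every facet of $S(\Omega)$ is a facet of some $S(W)$ with
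$$|W|\le m_n:=\binom{n+1}{\lfloor (n+1)/2\rfloor}-n,$$
and we construct facets whose support has exactly $m_n$ scenarios (Theorem 2). The upper bound holds for all SMIPs with a binary first stage and bounded supermodular recourse.
3. For a binary first stage and arbitrary bounded recourse, we show that the sharp bound is $2^n-n$. This is also the worst-case number of scenarios that must be examined together to test a single-scenario inequality (Theorem 3).

## 2. Recourse in the Stochastic Single-Node Flow Polytope

Whenever we discuss $S(\Omega)$, we assume that for all $\omega\in\Omega$,

$$u_i^\omega>0\ \ \forall\, i\in N,\qquad\sum_{i\in N^+\setminus\{j\}}u_i^\omega\ge d^\omega\ \ \forall\, j\in N^+,\qquad\sum_{i\in N^+}u_i^\omega>d^\omega.\tag{3}$$

These are the standing assumptions of [8], and they make $S(\Omega)$ full-dimensional [8, Proposition 1].

In this section we fix a scenario and a cost vector $\beta$, and omit the superscript $\omega$. For binary $x$ with $Y(x)\neq\varnothing$, let $f(x)=\min\{\beta^{\mathrm T}y\mid y\in Y(x)\}$, and let $F(x)$ be the set of minimizers.

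Put $\sigma_i=\pm1$ for $i\in N^\pm$, and call $c_i=\sigma_i\beta_i$ the *price* of arc $i$. We add a slack arc $0$ with $c_0=0$ and $x_0=1$. Write $t^+=\max\{t,0\}$, and define

$$\overline a(x,\lambda)=\sum_{i\in N^+:\,c_i\le\lambda}u_ix_i-\sum_{i\in N^-:\,c_i>\lambda}u_ix_i\qquad(\lambda\ge0),$$

$$\underline a(x,\lambda)=\sum_{i\in N^+:\,c_i<\lambda}u_ix_i-\sum_{i\in N^-:\,c_i\ge\lambda}u_ix_i\qquad(\lambda>0),$$

with $\underline a(x,\lambda)=-\infty$ for $\lambda\le0$. A number $\lambda\ge0$ is *free at $x$* if $\underline a(x,\lambda)<d<\overline a(x,\lambda)$. Let

$$E(x,\lambda)=\{i\in N\cup\{0\}\mid x_i=1,\ c_i=\lambda\}.$$

Finally, if all arcs of a nonempty set $C\subseteq N$ have the same price $\lambda$, let

$$\psi_C(x)=\min\Big\{\sum_{i\in C}u_ix_i,\ \big(d-\underline a(x,\lambda)\big)^+\Big\}.\tag{4}$$

Proposition 1 identifies the linear functions that are constant on $F(x)$ and lets us evaluate them.

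**Proposition 1.** Let $x$ be binary with $Y(x)\ne\varnothing$.

(a) Let $\pi\in\mathbb R^n$ and $\pi_0=0$. The function $\sum_{i\in N}\pi_i\sigma_iy_i$ is constant on $F(x)$ if and only if $\pi$ is constant on $E(x,\lambda)$ for every $\lambda$ that is free at $x$.

(b) For $C$ as in (4), some $y\in F(x)$ satisfies $\sum_{i\in C}\sigma_iy_i=\psi_C(x)-\sum_{i\in C\cap N^-}u_ix_i$.

*Proof.* Substitute $z_i=\sigma_iy_i$ and $z_0=d-\sum_{i\in N}z_i$. The recourse problem becomes the minimization of $\sum_{i=0}^nc_iz_i$ subject to $\sum_{i=0}^nz_i=d$ and $z_i\in I_i$. Here $I_0=(-\infty,0]$, and $I_i=\sigma_i[0,u_ix_i]$ for $i\in N$.

(a) For $\lambda\ge0$, let $Q_\lambda$ be the set of minimizers of $\sum_{i=0}^n(c_i-\lambda)z_i$ over $\prod_iI_i$. In this box, the coordinates in $E(x,\lambda)$ range over nondegenerate intervals and the others are fixed. The sum $\sum_{i=0}^nz_i$ has infimum $\underline a(x,\lambda)$ and maximum $\overline a(x,\lambda)$ on $Q_\lambda$.

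Whenever $Q_\lambda$ meets the hyperplane $\sum_iz_i=d$, the intersection is the optimal set. By linear programming duality, this happens for some $\lambda^*\ge0$. If $\lambda$ is free, the hyperplane meets the relative interior of $Q_\lambda$. The directions of the optimal set are then spanned by $e_i-e_j$ for $i,j\in E(x,\lambda)$, which gives the claim. If no $\lambda$ is free, then $d$ is an endpoint of the range of $\sum_iz_i$ on $Q_{\lambda^*}$. The optimal set is then a single point, and both conditions hold.

(b) The greedy rule gives an optimal solution. For $i\in N$, start with $z_i=\max I_i$ if $c_i\le0$, and with $z_i=\min I_i$ otherwise. Raise the latter variables in order of price until $\sum_{i\in N}z_i\ge d$, taking $C$ first among the arcs of price $\lambda$. If $\lambda>0$, the shortfall left when $C$ is reached is $(d-\underline a(x,\lambda))^+$. If $\lambda\le0$, the variables in $C$ are at their upper bounds. In both cases, $\sum_{i\in C}(z_i-\min I_i)=\psi_C(x)$. □

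The next property is an instance of classical results on the values of network flow problems [3, 10, 14]. We prove the form we need.

**Proposition 2.** Identify $x$ with the set $A=\{i\in N^+\mid x_i=1\}\cup\{i\in N^-\mid x_i=0\}$. The family of sets $A$ with $Y(A)\ne\varnothing$ is closed under supersets, and

$$f(A)+f(B)\le f(A\cup B)+f(A\cap B)\quad\text{whenever }Y(A\cap B)\ne\varnothing.\tag{5}$$

*Proof.* The first claim holds because $Y(A)\ne\varnothing$ exactly when $\sum_{i\in A\cap N^+}u_i\ge d$. For such $A$, duality gives

$$f(A)=\max_{\lambda\ge0}\Big\{w_0(\lambda)+\sum_{i\in A}w_i(\lambda)\Big\},$$

where $w_i(\lambda)=-u_i(\lambda-c_i)^+$ for $i\in N^+$, $w_i(\lambda)=u_i(c_i-\lambda)^+$ for $i\in N^-$, and $w_0(\lambda)=\lambda d-\sum_{i\in N^-}w_i(\lambda)$. Each $w_i$ with $i\in N$ is nonincreasing.

Let $\lambda_A$ and $\lambda_B$ be maximizers for $A$ and $B$, where $\lambda_A\le\lambda_B$ by symmetry. Using $\lambda_A$ for $A\cup B$ and $\lambda_B$ for $A\cap B$ gives

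$$f(A\cup B)+f(A\cap B)-f(A)-f(B)\ge\sum_{i\in B\setminus A}\big(w_i(\lambda_A)-w_i(\lambda_B)\big)\ge0.\qquad\square$$

## 3. Faces of General Two-Stage SMIPs

We return to (1). Let (M) be valid for $Z$, and let $T$ be the set of first-stage parts of the points of $Z$ at which (M) is tight. Assume $T\ne\varnothing$. For $x\in T$, let $F^\omega(x)$ be the set of minimizers of $(\beta^\omega)^{\mathrm T}y$ over $Y^\omega(x)$.

Each recourse component of a tight point is such a minimizer, since improving it would violate (M). The tight points above $x\in T$ therefore form the product $\{x\}\times\prod_\omega F^\omega(x)$.

Let $L^\omega$ be the linear space of vectors $b\in\mathbb R^p$ such that $b^{\mathrm T}y$ is constant on $F^\omega(x)$ for each $x\in T$. Denote that constant by $\phi_b^\omega(x)$. Note that $\beta^\omega\in L^\omega$. For $W$ containing the support of (M), define the linear map

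$$\Phi_W:\mathbb R\times\mathbb R^n\times\prod_{\omega\in W}L^\omega\to\mathbb R^T,\qquad\Phi_W(t,a,b)(x)=a^{\mathrm T}x-t+\sum_{\omega\in W}\phi^\omega_{b^\omega}(x).$$

Its kernel contains the coefficient vector $(\tau,\alpha,\beta)$, and its nullity is nondecreasing in $W$.

**Proposition 3.** The face of $P^W$ defined by (M) has dimension $n+p|W|-\dim\ker\Phi_W$.

*Proof.* The face is the convex hull of the sets $\{x\}\times\prod_{\omega\in W}F^\omega(x)$ for $x\in T$. Suppose that $a^{\mathrm T}x+\sum_{\omega\in W}(b^\omega)^{\mathrm T}y^\omega=t$ holds on it. Varying one factor at a time shows that $b^\omega\in L^\omega$, and then $(t,a,b)\in\ker\Phi_W$. Conversely, each element of the kernel gives an equation that holds on the face. The codimension of the face is the dimension of this space of equations. □

Proposition 3 is the standard indirect method for facet proofs [9], organized by first-stage points. It also applies to $0\ge0$, where it gives $\dim\operatorname{conv}(Z)$, so it yields a facet test for any SMIP. For single-scenario facets, a necessary and sufficient test was already given in [7].

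We call (1) *regular* if $\mathcal X\subseteq\{0,1\}^n$, the sets $Y^\omega(x)$ are bounded, and $\operatorname{conv}(Z)$ is full-dimensional. Each $\operatorname{conv}(Y^\omega(x))$ is then a polytope. Write

$$K^\omega=\{x\in\mathcal X\mid Y^\omega(x)\ne\varnothing\},\qquad f_b^\omega(x)=\min\{b^{\mathrm T}y\mid y\in Y^\omega(x)\}.$$

A regular SMIP has *supermodular recourse* if the following hold after we complement a fixed set of first-stage variables and identify binary vectors with subsets of $N$:

- The families $\mathcal X$ and $K^\omega$, $\omega\in\Omega$, are closed under supersets.
- For all $\omega\in\Omega$ and $b\in\mathbb R^p$, the function $f_b^\omega$ satisfies the inequality in (5) whenever $A\cap B\in K^\omega$.

By (3) and Proposition 2, the stochastic SNF model is regular and has supermodular recourse.

## 4. Main Results and Corollaries

Let (M) be valid for $S(\Omega)$. Apply the notation of Section 2 to each scenario $\omega$, with cost vector $\beta^\omega$. Let $G^\omega$ be the graph on $N\cup\{0\}$ in which two arcs are adjacent if they both lie in $E^\omega(x,\lambda)$ for some $x\in T$ and some $\lambda$ that is free at $x$ in scenario $\omega$. Let $\mathcal C^\omega$ be the set of components of $G^\omega$ that do not contain $0$. The arcs of a component have a common price, so (4) defines $\psi_C^\omega$ for each $C\in\mathcal C^\omega$.

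For $W\subseteq\Omega$, let $\Psi_W$ be the matrix that has one row

$$\Big(1,\ x_1,\dots,x_n,\ \big(\psi_C^\omega(x)\big)_{\omega\in W,\ C\in\mathcal C^\omega}\Big)$$

for each $x\in T$.

**Theorem 1.** Suppose that (3) holds, that (M) is valid for $S(\Omega)$ with $T\ne\varnothing$, and that $W$ contains the support of (M). Then (M) is facet-defining for $S(\Omega)$ if and only if it meets these two conditions:

1. For each $(i,\ell)\in N\times(\Omega\setminus W)$, some $x\in T$ has $x_i=1$ and $\sum_{j\in N^+}u_j^\ell x_j>d^\ell$.
2. The matrix $\Psi_W$ has rank $n+\sum_{\omega\in W}|\mathcal C^\omega|$.

Condition 2 holds exactly when (M) is facet-defining for $P^W$. More generally, if Condition 1 fails for exactly $\kappa$ pairs, then the face of $S(\Omega)$ defined by (M) has dimension

$$n(|\Omega|+1)-\dim\ker\Psi_W-\kappa.$$

*Proof.* See Appendix A. □

The choice $W=\{\omega\}$ recovers Theorem 1 of [8], and $W=\varnothing$ recovers Corollary 1 of [8]. The set $T$ may have exponentially many points, so we do not claim a polynomial-time test.

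Our second theorem determines how many scenarios a facet can require. It refers to the subproblems $S(W)$ rather than the projections $P^W$. It therefore also counts the scenarios that are needed only to make the inequality valid.

**Theorem 2.** Let $n\ge1$.

(a) In a regular SMIP with supermodular recourse, every facet-defining inequality for $\operatorname{conv}(Z)$ is facet-defining for $\operatorname{conv}(Z(W))$ for some $W$ that contains its support and has $|W|\le m_n$. In particular, this holds for $S(\Omega)$ under (3).

(b) Some stochastic SNF polytope satisfying (3), with $n$ arcs, $N^+=\varnothing$ and unit capacities, has a facet whose support consists of exactly $m_n$ scenarios.

*Proof.* See Appendix A. □

For $n=1,\dots,7$, the values of $m_n$ are $1,1,3,6,15,29,63$, and $m_n=\Theta(2^n/\sqrt n)$.

Part (b) comes from an explicit family of facets. Let $[\,\cdot\,]$ be $1$ if the enclosed statement is true and $0$ otherwise. Fix $1\le k\le n-2$, let $H=\{1,\dots,k+1\}$, and let $\mathcal M$ be the family of subsets of $N$ of size $k$ or $k+1$. Define

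$$\mu(R)=|R\setminus H|-\big[R\cap\{1,2\}=\varnothing\big],\qquad\mathcal R=\{R\in\mathcal M\mid\mu(R)>0\}.$$

**Proposition 4.** Let $\Omega=\mathcal R\cup\{*\}$, $N^+=\varnothing$, $u\equiv1$ and $d^\omega=-h^\omega$. Suppose that $0<h^*\le1$, that $0<h^R\le1$ when $|R|=k$, and that $k\le h^R<k+1$ when $|R|=k+1$. Then $|\Omega|=\binom{n+1}{k+1}-n$, and the inequality

$$1-\frac{y_1^*+y_2^*}{h^*}+\sum_{\substack{R\in\mathcal R\\|R|=k}}\mu(R)\Big(1-\frac{\sum_{i\notin R}y_i^R}{h^R}\Big)+\sum_{\substack{R\in\mathcal R\\|R|=k+1}}\mu(R)\,\frac{\sum_{i\in R}(x_i-y_i^R)}{k+1-h^R}\ \ge\ \sum_{i\notin H}x_i\tag{6}$$

has support $\Omega$ and is facet-defining for $S(\Omega)$.

*Proof.* See Appendix A. □

**Example 1.** Take $n=4$, $k=2$ and integral demands. Name each scenario by the set $J$ of arcs whose flows appear in (6). There are three scenarios $\{1,2\},\{1,3\},\{2,3\}$ with $d=-1$, and three scenarios $\{1,2,4\},\{1,3,4\},\{2,3,4\}$ with $d=-2$. Inequality (6) becomes

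$$\sum_J\sum_{i\in J}y_i^J\le3+2(x_1+x_2+x_3+x_4).$$

The set $T$ consists of the ten vectors with two or three ones, and $\Psi_\Omega$ is a $10\times11$ matrix of rank $10$. By Theorem 2, no facet with four arcs has more scenarios in its support.

**Remark 1.** If the data are integral, then (2) is an integral polytope for binary $x$, because its constraint matrix is totally unimodular. Requiring some flows to be integer then changes none of the polytopes $S(W)$. Proposition 4 permits integral demands, so Theorems 1 and 2 also hold in that setting.

**Corollary 1.** Under (3), a point lies in $S(\Omega)$ if and only if its projection lies in $S(W)$ for every $W$ with $|W|\le m_n$. No smaller number works for all instances with $n$ arcs. In particular, the single-scenario polytopes describe $S(\Omega)$ for all such instances if and only if $n\le2$.

*Proof.* The first claim follows from Theorem 2(a). The second follows from Theorem 2(b), because every finite linear description of a full-dimensional polytope contains a positive multiple of each facet-defining inequality. Finally, $m_n=1$ exactly when $n\le2$. □

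Corollary 2 of [8] shows that single-scenario facets are preserved when all demands are negative. We can now account for every facet in that case.

**Corollary 2.** Suppose that (3) holds and $d^\omega<0$ for all $\omega$. Then the facet-defining inequalities for $S(\Omega)$ are exactly those for the polytopes $S(W)$ with $1\le|W|\le m_n$.

*Proof.* Every binary $x$ is feasible. Hence $P^W=S(W)$, and the strict inequality in Condition 1 always holds. A facet of $S(W)$ with $\omega\in W$ has a vertex with $x_i=1$, since otherwise it would satisfy both $x_i=0$ and $y_i^\omega=0$. By Theorem 1, an inequality supported in a nonempty set $W$ is therefore facet-defining for $S(\Omega)$ exactly when it is for $S(W)$. Now apply Theorem 2(a). □

Theorem 2 also applies to the whole facility location model of [8, Example 2], where single-customer relaxations were considered.

**Example 2 (Stochastic Facility Location).** Let $\mathcal X=\{0,1\}^n$. For positive capacities $u_i^\omega$ and positive customer demands $h_j^\omega$, let

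$$Y^\omega(x)=\Big\{y\ge0\;\Big|\;\sum_iy_{ij}\le h_j^\omega\ \ \forall\, j,\ \ \sum_jy_{ij}\le u_i^\omega x_i\ \ \forall\, i\Big\}.$$

The model is regular, since every $x$ is feasible and $Y^\omega(\mathbf 1)$ is full-dimensional. Its supermodularity is classical [10] and can be checked from the dual

$$f_b^\omega(A)=\max_{\lambda\ge0}\Big\{-\sum_jh_j^\omega\lambda_j+\sum_{i\in A}w_i(\lambda)\Big\},\qquad w_i(\lambda)=u_i^\omega\min\big\{0,\min_j(b_{ij}+\lambda_j)\big\}.$$

Given maximizers $\lambda,\lambda'$ for $A,B$, use their componentwise maximum for $A\cup B$ and their componentwise minimum for $A\cap B$. At the former, $w_i$ is at least $\max\{w_i(\lambda),w_i(\lambda')\}$. At the latter, it equals $\min\{w_i(\lambda),w_i(\lambda')\}$. This gives (5).

Thus each facet comes from at most $m_n$ scenarios, however many customers there are. The bound is sharp for every positive number of customers. Indeed, setting the flows of all customers but one to zero leaves an arbitrary stochastic SNF polytope with $N^+=\varnothing$, and a linear description of the model restricts to one of that polytope.

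Our last theorem shows what changes without supermodularity. It also concerns a feature of Theorem 1, inherited from [8]: the scenarios outside the support can be checked one at a time. For general recourse, exponentially many may have to be checked together.

**Theorem 3.** Consider a regular SMIP with $n\ge2$.

(a) Every facet-defining inequality for $\operatorname{conv}(Z)$ is facet-defining for $\operatorname{conv}(Z(W))$ for some $W$ that contains its support and has $|W|\le2^n-n$.

(b) A valid inequality with support contained in $\{\omega\}$ is facet-defining for $\operatorname{conv}(Z)$ if and only if it is facet-defining for every $P^W$ with $\omega\in W$ and $|W|\le2^n-n$.

Neither bound can be lowered, even if every binary $x$ is feasible and each scenario has a single continuous recourse variable.

*Proof.* See Appendix A. □

## 5. Conclusion and Future Work

Theorem 1 gives one criterion for all facets of a full-dimensional stochastic SNF polytope, and Theorem 2 shows that the largest number of scenarios a facet can require is exactly $m_n$. Our extremal instances have $N^+=\varnothing$, and we have not determined the maximum for each prescribed partition $(N^+,N^-)$. Separation of the inequalities (6), and their computational value, also remain to be studied.

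## A. Proofs of Main Results

We need two lemmas. The first is a case of Erdős's extension of Sperner's theorem.

**Lemma 1 ([2]).** If a family of subsets of $N$ contains no chain $A\subsetneq B\subsetneq B'$, then its size is at most the sum of the two largest binomial coefficients $\binom nj$. This sum equals $\binom{n+1}{\lfloor(n+1)/2\rfloor}$.

For the second, let (M) be facet-defining for $\operatorname{conv}(Z)$ in a regular SMIP, with support $W_0$. Put $K=\bigcap_{\omega\in\Omega}K^\omega$ and $K_0=\mathcal X\cap\bigcap_{\omega\in W_0}K^\omega$. Define

$$s(x)=\alpha^{\mathrm T}x-\tau+\sum_{\omega\in W_0}f^\omega_{\beta^\omega}(x)\quad(x\in K_0),\qquad V=\{x\in K_0\mid s(x)<0\}.$$

Validity means that $s\ge0$ on $K$, and $T=\{x\in K\mid s(x)=0\}$. Thus each $x\in V$ is *excluded* by some scenario $\ell$, in the sense that $x\notin K^\ell$.

**Lemma 2.** We have $|W_0|\le\operatorname{rank}\Phi_{W_0}-n$. If $W\supseteq W_0$ and each point of $V$ is excluded by a scenario in $W$, then (M) is facet-defining for $\operatorname{conv}(Z(W))$.

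*Proof.* By Proposition 3, $\Phi_\Omega$ has nullity one. Hence so does $\Phi_W$ for every $W\supseteq W_0$. Since $0\ne\beta^\omega\in L^\omega$ for $\omega\in W_0$,

$$\operatorname{rank}\Phi_{W_0}=n+\sum_{\omega\in W_0}\dim L^\omega\ge n+|W_0|.$$

If $W$ excludes all of $V$, then (M) is valid for $Z(W)$. By Proposition 3, it defines a facet of the full-dimensional polytope $P^W\subseteq\operatorname{conv}(Z(W))$. It therefore defines a facet of $\operatorname{conv}(Z(W))$. □

*Proof of Theorem 1.*

Write a vector $b\in\mathbb R^n$ as $b_i=\sigma_i\pi_i$, and set $\pi_0=0$. By Proposition 1(a), $b\in L^\omega$ if and only if $\pi$ is constant on every component of $G^\omega$. The vectors $b^C=\sum_{i\in C}\sigma_ie_i$, for $C\in\mathcal C^\omega$, thus form a basis of $L^\omega$. By Proposition 1(b),

$$\phi^\omega_{b^C}(x)=\psi_C^\omega(x)-\sum_{i\in C\cap N^-}u_i^\omega x_i\qquad(x\in T).$$

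In these bases, the matrix of $\Phi_W$ differs from $\Psi_W$ by invertible column operations. The two have the same nullity, and it is at least one. Condition 2 says that it equals one. By Proposition 3, this is equivalent to (M) defining a facet of $P^W$. The same argument with $\Omega$ in place of $W$ shows that the face of $S(\Omega)$ has codimension $\dim\ker\Psi_\Omega$.

Now let $\ell\notin W$, so that all prices in scenario $\ell$ are zero. No positive $\lambda$ is free. The value $\lambda=0$ is free at $x$ exactly when $\sum_{j\in N^+}u_j^\ell x_j>d^\ell$, and $E^\ell(x,0)=\{0\}\cup\{i\in N\mid x_i=1\}$. Hence $i\in N$ is adjacent to $0$ in $G^\ell$ if $(i,\ell)$ meets Condition 1, and is isolated otherwise.

An isolated arc contributes the column $\psi^\ell_{\{i\}}(x)=u_i^\ell x_i$, which is a multiple of a column of $\Psi_W$. It follows that $\dim\ker\Psi_\Omega=\dim\ker\Psi_W+\kappa$. This proves the dimension formula. The codimension is one exactly when Conditions 1 and 2 hold. □

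*Proof of Proposition 4.*

We identify $x$ with $A=\{i\in N\mid x_i=1\}$.

**Counting the scenarios:** If $R\in\mathcal M$ avoids $\{1,2\}$, then $|R\cap H|\le k-1$, so $|R\setminus H|\ge1$. Hence $\mu\ge0$ on $\mathcal M$. Its zeros are

$$H,\qquad H\setminus\{i\}\ \ (i\in H),\qquad(H\setminus\{1,2\})\cup\{j\}\ \ (j\notin H).\tag{7}$$

There are $n+1$ of them, so $|\Omega|=|\mathcal M|-n=\binom{n+1}{k+1}-n$.

The sets (7) are affinely independent. To see this, take an affine function that vanishes on them. The first two groups force its constant term and its coefficients on $H$ to be zero. The third group then forces the other coefficients to be zero.

**Validity:** Let $J^*=\{1,2\}$. Let $J^R=N\setminus R$ if $|R|=k$, and $J^R=R$ if $|R|=k+1$. For fixed $A$, the maximum of $\sum_{i\in J^\omega}y_i^\omega$ is $\min\{h^\omega,|A\cap J^\omega|\}$. The minimum slack of (6) is therefore

$$s(A)=\big[A\cap\{1,2\}=\varnothing\big]+\sum_{\substack{R\in\mathcal R\\|R|=k}}\mu(R)[A\subseteq R]+\sum_{\substack{R\in\mathcal R\\|R|=k+1}}\mu(R)[A\supseteq R]-|A\setminus H|.$$

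For $A\in\mathcal M$, the two sums total $\mu(A)$, so $s(A)=0$. Each bracket is a supermodular function of $A$, so $s$ is supermodular. If $|A|>k+1$, choose $B\subset A$ of size $k$. Then

$$s(A)\ge s(B)+\sum_{j\in A\setminus B}\big(s(B\cup\{j\})-s(B)\big)=0.$$

If $|A|<k$, choose $B\supset A$ of size $k+1$. Then

$$s(A)\ge s(B)+\sum_{j\in B\setminus A}\big(s(B\setminus\{j\})-s(B)\big)=0.$$

Thus (6) is valid and $\mathcal M\subseteq T$.

**The graphs:** In scenario $\omega$, the arcs in $J^\omega$ have a common positive price, and the others have price zero. The positive price is free at $A$ exactly when $|A\cap J^\omega|>h^\omega$. Price zero is free exactly when $|A\cap J^\omega|<h^\omega$.

- Let $\omega=*$. The set $A=H$ joins $1$ to $2$. Since $k\le n-2$, every other arc lies in a $k$-set avoiding $\{1,2\}$, which joins it to $0$.
- Let $\omega=R$ with $|R|=k$. Any two arcs of $J^R$ lie in a $(k+1)$-set, which joins them. The set $A=R$ joins the other arcs to $0$.
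- Let $\omega=R$ with $|R|=k+1$. The set $A=R$ joins all arcs of $J^R$. A $k$-set containing $i\notin R$ meets $R$ in at most $k-1$ arcs, so it joins $i$ to $0$.

Arcs with different prices are never adjacent. Hence $\mathcal C^\omega=\{J^\omega\}$ for every $\omega$, and $\Psi_\Omega$ has $n+1+|\Omega|=|\mathcal M|+1$ columns.

**The rank:** By (4), the column of scenario $\omega$ is $(|A\cap J^\omega|-h^\omega)^+$. On the rows $A\in\mathcal M$, the column of $R\in\mathcal R$ equals

$$\begin{cases}|A\setminus R|-h^R+h^R[A=R],&|R|=k,\\(k+1-h^R)[A=R],&|R|=k+1.\end{cases}$$

On these rows, the column space thus contains all affine functions and the unit vector of each $R\in\mathcal R$. The remaining rows (7) are affinely independent, so this column space is $\mathbb R^{\mathcal M}$. Hence $\Psi_\Omega$ has nullity at most one. Its nullity is always positive, so Theorem 1 with $W=\Omega$ shows that (6) is facet-defining. □

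*Proof of Theorem 2.*

For (b), apply Proposition 4 with $k=\lfloor n/2\rfloor$ when $n\ge3$. When $n\le2$, we have $m_n=1$ and can take one scenario with $d=-1$. The polytope is bounded, so some facet has a nonzero flow coefficient.

For (a), use the notation of Lemma 2, and identify first-stage points with sets as in the definition of supermodular recourse. The families $K$ and $K_0$ are closed under supersets, and $s$ satisfies the inequality in (5) whenever $A\cap B\in K_0$. Let $V'$ be the family of maximal members of $V$, and let

$$T'=\{B\in T\mid\text{no }A\in T\text{ satisfies }A\subset B\text{ and }|B\setminus A|\ge2\}.$$

**Step 1: The rank of $\Phi_{W_0}$ is at most $|T'|$.** We use the fact that sets between two nested minimizers of a supermodular function are also minimizers. Arguments of this kind go back to Cherenin (see [5]).

Let $B\in T\setminus T'$, and choose $A\in T$ with $A\subset B$ and $|B\setminus A|\ge2$. Pick $i\in B\setminus A$, and put $A_1=A\cup\{i\}$ and $A_2=B\setminus\{i\}$. These two sets lie in $K$, and they have intersection $A$ and union $B$. Therefore

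$$0\le s(A_1)+s(A_2)\le s(A)+s(B)=0,$$

so $A_1,A_2\in T$. Since the supermodular inequality is tight for $s$, it is tight for each summand. That is, every $g=f^\omega_{\beta^\omega}$ with $\omega\in W_0$ satisfies

$$g(B)=g(A_1)+g(A_2)-g(A).\tag{8}$$

Next, let $\omega\in W_0$ and $b\in L^\omega$. For small $\varepsilon>0$ and all $x\in T$, every vertex of $\operatorname{conv}(Y^\omega(x))$ that is optimal for $\beta^\omega\pm\varepsilon b$ is also optimal for $\beta^\omega$. Consequently,

$$f^\omega_{\beta^\omega\pm\varepsilon b}=f^\omega_{\beta^\omega}\pm\varepsilon\phi_b^\omega\quad\text{on }T.$$

Apply (5) to $A_1,A_2$ for both perturbed functions, and subtract (8). The two resulting inequalities show that $\phi_b^\omega$ satisfies (8).

Affine functions also satisfy (8), so every function in the image of $\Phi_{W_0}$ does. The sets $A$, $A_1$ and $A_2$ are smaller than $B$. By induction on $|B|$, a function in the image that vanishes on $T'$ vanishes on $T$. Hence $\operatorname{rank}\Phi_{W_0}\le|T'|$.

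**Step 2: The family $T'\cup V'$ has no chain of three sets.** By definition, $T'$ has no such chain, and $V'$ is an antichain. No member of $V'$ contains a member of $T$, because $K$ is closed under supersets and is disjoint from $V$. A chain of three sets would therefore have the form $A\subsetneq B\subsetneq B'$, with $A\in V'$ and $B,B'\in T'$.

Put $A'=A\cup(B'\setminus B)\in K_0$. Then $A'\cap B=A$ and $A'\cup B=B'$, so

$$s(A')\le s(A)+s(B')-s(B)=s(A)<0.$$

Thus $A'\in V$ strictly contains $A$, which contradicts the maximality of $A$.

**Step 3: Choosing the scenarios.** Form $W$ by adding to $W_0$ one excluding scenario for each member of $V'$. A scenario that excludes a set also excludes its subsets, so $W$ excludes all of $V$. By Lemma 2, (M) is facet-defining for $\operatorname{conv}(Z(W))$. The families $T'$ and $V'$ are disjoint, so Steps 1 and 2 and the two lemmas give

$$|W|\le|W_0|+|V'|\le|T'|+|V'|-n\le m_n.\qquad\square$$

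*Proof of Theorem 3.*

**Part (a):** Add to $W_0$ one excluding scenario for each point of $V$, and apply Lemma 2. Since $\operatorname{rank}\Phi_{W_0}\le|T|$ and $T\cap V=\varnothing$, the resulting set has at most $|T|-n+|V|\le2^n-n$ scenarios.

**Part (b):** We may assume $T\ne\varnothing$, since otherwise both statements fail. Necessity follows from Proposition 3 and the monotonicity of the nullity.

For sufficiency, suppose that (M) is not facet-defining for $\operatorname{conv}(Z)$. Choose a minimal set $W\ni\omega$ with $\dim\ker\Phi_W\ge2$. We show that $|W|\le2^n-n$, and we may assume $|W|\ge2$.

Take $(t,a,b)\in\ker\Phi_W$ that is not a multiple of $(\tau,\alpha,\beta)$. By minimality, $b^\ell\ne0$, and hence $\dim L^\ell\ge1$, for each $\ell\in W\setminus\{\omega\}$. Deleting one such scenario gives a map of nullity one and rank at most $|T|$. Therefore

$$n+\dim L^\omega+|W|-2\le|T|.$$

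It remains to show that $|T|-\dim L^\omega\le2^n-2$. If $\beta^\omega=0$, then $T$ lies in a hyperplane, and $|T|\le2^{n-1}\le2^n-2$. If $\beta^\omega\ne0$, the claim can fail only when $T=\{0,1\}^n$ and $L^\omega=\mathbb R\beta^\omega$. In that case, subtract a multiple of $(\tau,\alpha,\beta)$ from $(t,a,b)$ to make $b^\omega=0$. Since $F^\ell(x)=Y^\ell(x)$ for $\ell\ne\omega$, we obtain a nonzero equation that holds on all of $Z$. This contradicts full-dimensionality.

**Sharpness:** We use the standard linearization of binary products [12]. Let $\mathcal X=\{0,1\}^n$. For each $J\subseteq N$ with $|J|\ge2$, introduce a scenario with one continuous variable and the constraints

$$0\le y^J\le x_i\ \ (i\in J),\qquad y^J\ge\sum_{i\in J}x_i-|J|+1.$$

These force $y^J=\prod_{i\in J}x_i$. Add a scenario $*$ with $0\le y^*\le2$ and $y^*\ge1-\sum_ix_i$. There are $2^n-n$ scenarios, and every binary $x$ is feasible. The multilinear monomials form a basis of the functions on $\{0,1\}^n$, and $y^*$ ranges over a nondegenerate interval. Hence the model is regular.

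The inequality

$$y^*\ge1-\sum_{i\in N}x_i+\sum_{|J|\ge2}(-1)^{|J|}y^J$$

reads $y^*\ge\prod_i(1-x_i)$ on $Z$. It is therefore valid, with $T=\{0,1\}^n$. Every $L^\omega$ equals $\mathbb R$, so $\Phi_\Omega$ maps a space of dimension $2^n+1$ onto $\mathbb R^T$. By Proposition 3, the inequality defines a facet. Its support is $\Omega$, so (a) is sharp.

Finally, consider $y^*\ge0$, for which $T=\{0,1\}^n\setminus\{0\}$. Up to scaling, the only linear relation among the monomials on $T$ is the expansion of $\prod_i(1-x_i)=0$, and it involves every monomial. Hence $\Phi_W$ has nullity one for every proper subset $W\ni *$ of $\Omega$, while $\Phi_\Omega$ has nullity two. Thus (b) is sharp. □
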